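# Bilinear Compressive Security Beyond the Quadratic Bound: How Many Sparse Plaintexts Determine Every Key?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilinear compressive security (BCS), a message $x\in\mathbb C^n$ is encrypted as $y=h*Qx$, with a secret $m\times n$ matrix $Q$ and a fresh random filter $h$. Flinth, Orlicki, Einsele and Wunder showed that for phase-symmetric filters, the ciphertext distributions of a fixed set of $s$-sparse plaintexts identify every key only if the set has $\Omega(\max(n,(n/s)^2))$ elements. We show how far this worst-case bound can be raised, even when keys that encrypt identically need not be told apart. Every nonzero phase-symmetric filter distribution has a *Helly number* $r\ge2$, and a set of plaintexts determines every key if and only if it does phase retrieval and cannot be covered by $r$ hyperplanes. For fixed $r$ and $r\le s\le n$, the smallest such set has size $\Theta(n^r/s^{r-1})$, and we find the leading constant when $r\ge3$. Gaussian taps on a uniformly random support of size $\sigma\le m/4$ have $r=3$. For them the answer is $(1+o(1))\,n\max\big(4,\frac{n(n-1)}{s(s-1)}\big)$ if $s\ge3$, and no set suffices if $s\le2<n$. Over all $\sigma$-sparse filters, the largest exponent $r$ lies between $\sigma$ and $O(\sigma\log m)$, and it is at most $2\sigma+1$ for prime $m$.

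## I. Introduction

A compressed sensing matrix $Q\in\mathbb C^{m\times n}$ can double as a secret key. Alice sends $Qx$ for a sparse message $x$, and Bob decodes by sparse recovery. If a Gaussian key is used once, an eavesdropper Eve learns only about the norm of $x$ [3]. If the key is reused, $n$ independent plaintexts and their ciphertexts give it away.

### A. Known plaintext attacks on BCS

To protect a reused key, Flinth, Orlicki, Einsele and Wunder [1] let Alice convolve $Qx$ with a random filter $h$. Their attacker fixes $M$ plaintexts, each $s$-sparse, and is given the exact ciphertext distribution of each. She succeeds if these data identify every key up to a unit scalar. When the global phase of $h$ is symmetric, they prove that this is impossible for $s=1$, and otherwise requires
$$M\ \ge\ \max\Big(\frac{n(n-1)}{s(s-1)},\ 4n-O(\log n)\Big).\tag{1}$$

The proof shows that the plaintexts must do phase retrieval. As [1, Remark 1] points out, this condition is only necessary. It is also the same for every filter, so (1) gives a rich convolution no more credit than a random phase. What is the missing condition, and how many plaintexts does it cost?

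### B. Beyond the quadratic bound

Some filters hide the key for a trivial reason. If the law of $h$ is shift-invariant, then $Q$ and its cyclic shifts encrypt identically. We therefore ask Eve to find the key only up to such equivalent keys. This is an easier goal, so our lower bounds also apply to the goal in [1]. For phase-symmetric filters, we prove the following.

1. **An exact criterion (Theorem 3).** The filter distribution matters only through one integer $r$. The plaintexts must do phase retrieval and must not lie in a union of $r$ hyperplanes, and these two conditions suffice.

2. **The number of plaintexts (Theorem 6).** No set of $s$-sparse plaintexts suffices if $s<r\le n$. For fixed $r$ and $r\le s\le n$, the minimum is $\Theta(n^r/s^{r-1})$. For fixed $r\ge3$, we determine it up to a factor $1+o(1)$, uniformly in $s$.

3. **The standard filter is cubic (Theorem 8).** If $h$ has Gaussian entries on a uniformly random support of size $\sigma\le m/4$, then $r=3$. For $s\ge3$, the first term of (1) can be multiplied by $n$, and the resulting bound is asymptotically exact.

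4. **The limit for sparse filters (Theorem 10).** The exponent $r=\sigma$ is attained with $\sigma\ge3$ taps. For $\sigma=s$, Eve then needs at least $\binom ns$ plaintexts. No $\sigma$-sparse filter has an exponent above $\sigma+1+\log_2\binom m\sigma$, or above $2\sigma+1$ if $m$ is prime.

Like (1), these results concern non-adaptive plaintexts that must work for every key. They are not security guarantees for a randomly drawn key.

### C. Related work

*Phase retrieval.* The closest work is [1], and we know of no published improvement of (1). Not being covered by two hyperplanes is the complement property [4], [5], and our dimension counts follow the method of Balan, Casazza and Edidin [4]. We use two known facts: almost every family of at least $4d-2$ vectors does phase retrieval in $\mathbb C^d$ [4], and every family that does so has at least $4d-O(\log d)$ members [6].

*Helly-type invariants.* Domokos and Szabó [7] and Domokos [8] study how many coordinates must be inspected at once to separate the orbits of a group. Our invariant is an analogue for the marginals of a probability law. These can have more symmetries than the law itself, so the symmetry group of the filter does not determine $r$.

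*Covering designs.* Our plaintexts are supported on covering designs. Asymptotically optimal ones are due to Rödl [9] for fixed block size and to Kuzjurin [10] for block size $o(n)$. Coverings induced from finite geometries, which we use for growing block size, appear in [11].

### D. Structure of the article

Section II fixes the model and Section III recalls why Bob can decrypt. Section IV proves the criterion and counts plaintexts. Section V computes and bounds Helly numbers of sparse filters. Section VI concludes.

## II. System model

### A. Encryption and decryption

Vectors in $\mathbb C^m$ are indexed by $\mathbb Z_m$, and $*$ is cyclic convolution. For each message, Alice draws $h$ from a public distribution $\mathcal D$ and sends $y=h*Qx$. Bob knows $Q$ but not $h$, and seeks $x$ up to scale.

We write $\mathbb T$ for the unit circle, $\odot$ for the entrywise product, and $\sim$ for equality in law. **Throughout, $h$ is not almost surely zero, and $\mathcal D$ is phase-symmetric:** $ch\sim h$ for all $c\in\mathbb T$. No moments are assumed.

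### B. Attack model

**Attack model** [1]. Eve knows $\mathcal D$ and fixes plaintexts $X=(x_k)_{k\in[M]}$. For each $k$, she receives the law of $h*Qx_k$. The key may be any matrix in $\mathbb C^{m\times n}$.

**Definition 1.** Two keys *agree on* $x$ if $h*Qx\sim h*Q'x$. They are *equivalent* if they agree on all of $\mathbb C^n$. The family $X$ *determines the key* if any two keys that agree on $X$ are equivalent. We write $M_{\mathcal D}(n,s)$ for the least size of a family of $s$-sparse vectors that determines the key, and $\infty$ if there is none.

## III. Correctness

Bob's guarantee depends on the filter only through its sparsity.

**Theorem 1** ([2], as stated in [1]). *Let $Q$ have i.i.d. Gaussian entries, and let $m\ge Ks\sigma\,\mathrm{polylog}(n,m)$ for a suitable constant $K$. With high probability, the HiHTP algorithm recovers every $\sigma$-sparse $h$ and $s$-sparse $x$ from $h*Qx$, up to scaling.*

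Our proofs do not use this result. It explains why Section V restricts Alice to $\sigma$-sparse filters, but otherwise lets her choose $\mathcal D$ freely.

## IV. Security analysis

### A. Preliminaries

Put $\omega=e^{-2\pi i/m}$ and $Z_j=\hat h_j=\sum_t h(t)\omega^{jt}$. Shifting $h$ by $t$ multiplies $Z$ entrywise by $v_t=(\omega^{jt})_j$. We describe a key by the rows $w_j$ of its column-wise Fourier transform, viewed as linear forms on $\mathbb C^n$. Then
$$\hat y_j=w_j(x)\,Z_j .$$

A *hyperplane* is the kernel of a nonzero linear form. The family $X$ *does phase retrieval* if any linear forms with $|w|=|w'|$ on $X$ satisfy $w'\in\mathbb Tw$.

Let $A$ be the set of frequencies $j$ at which $Z_j$ is not almost surely zero. For $T\subseteq A$, let
$$G_T=\{\theta\in\mathbb T^T:\ \theta\odot Z_T\sim Z_T\},$$
where the subscript denotes restriction. If $\theta\in G_T$, then $\theta_{T'}\in G_{T'}$ for every $T'\subseteq T$. The converse can fail.

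**Definition 2.** A *false symmetry* on $T\subseteq A$ is a vector $\theta\in\mathbb T^T\setminus G_T$ with $\theta_{T'}\in G_{T'}$ for all $T'\subsetneq T$. The *Helly number* $r(\mathcal D)$ is the least integer $r\ge2$ such that there is no false symmetry on more than $r$ frequencies.

By passing to a minimal set on which symmetry fails, we obtain for all $S\subseteq A$ and $\theta\in\mathbb T^S$:
$$\theta_T\in G_T\ \text{ for all }T\subseteq S\text{ with }|T|\le r(\mathcal D)\quad\Longrightarrow\quad\theta\in G_S.\tag{2}$$

**Lemma 2.** *Keys $(w_j)$ and $(w_j')$ agree on $x$ if and only if $|w_j(x)|=|w_j'(x)|$ for all $j\in A$, and $(w_j'(x)/w_j(x))_{j\in T}\in G_T$ for $T=\{j\in A:w_j(x)\ne0\}$.*

*Proof.* Agreement gives $|w_j(x)||Z_j|\sim|w_j'(x)||Z_j|$. For $j\in A$, some quantile of $|Z_j|$ is positive, so the two factors are equal. Given these equalities, both ciphertext spectra vanish almost surely outside $T$. On $T$, divide coordinate $j$ by $w_j(x)$. ∎

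### B. An illustrative toy case: a random delay

Let $m\ge3$ and $h=ce_\tau$, with $c\in\mathbb T$ and $\tau\in\mathbb Z_m$ independent and uniform. Take a key whose nonzero rows are $w_0,w_1,w_2$, and form a second key by replacing $w_1$ with $\omega w_1$.

On any two of the three frequencies, the multiplier $(1,\omega,1)$ can be absorbed into $c$ and $\tau$. It equals $v_1$ on $\{0,1\}$, $\omega^2v_{-1}$ on $\{1,2\}$, and $v_0$ on $\{0,2\}$. So the keys agree on $x$ whenever one of the three values $w_j(x)$ vanishes. If none vanishes, then $\hat y_0\hat y_2/\hat y_1^2$ is deterministic and distinguishes the keys.

Now let $w_0$ and $w_1$ be two coordinate functions, and let $w_2$ be arbitrary. To determine the key, the plaintexts that use both coordinates must span $\mathbb C^n$. Every pair of coordinates must thus be used $n$ times, whereas (1) asks for it to be used once.

### C. A criterion for every phase-symmetric filter

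**Theorem 3.** *A family $X$ determines the key if and only if it does phase retrieval and is not contained in a union of $r(\mathcal D)$ hyperplanes.*

*Proof.* Write $r=r(\mathcal D)$.

*Necessity.* Suppose $|w|=|w'|$ on $X$ but $w'\notin\mathbb Tw$. Place $w$ and $w'$ in the same row $j\in A$ of two otherwise zero keys. By phase symmetry, these keys agree on $X$. The Hermitian forms $|w|^2$ and $|w'|^2$ differ, so the keys are inequivalent by Lemma 2. Hence phase retrieval is necessary.

Suppose next that $X\subseteq\bigcup_{i=1}^r\ker\ell_i$ with all $\ell_i\ne0$. Pick $x_0$ outside this union, and scale the forms so that $\ell_i(x_0)=1$. If $r=2$, the forms $\ell_1\pm\ell_2$ have equal moduli on $X$ but not at $x_0$, so phase retrieval fails.

If $r\ge3$, there is a false symmetry $\theta$ on a set $T$ of size $r$. Let $Q$ have the rows $\ell_1,\dots,\ell_r$ on $T$ and zero rows elsewhere. Obtain $Q'$ by multiplying row $j\in T$ by $\theta_j$. At each $x\in X$, the nonvanishing rows form a proper subset of $T$, so the keys agree on $x$. At $x_0$ they form all of $T$, so the keys do not agree on $x_0$.

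*Sufficiency.* Let two keys agree on $X$. Lemma 2 and phase retrieval give $w_j'=\theta_jw_j$ with $\theta_j\in\mathbb T$ for all $j\in A$. Put $S=\{j\in A:w_j\ne0\}$. If $T\subseteq S$ and $|T|\le r$, some $x\in X$ has $w_j(x)\ne0$ for all $j\in T$. Lemma 2 then gives $\theta_T\in G_T$. By (2), $\theta_S\in G_S$, and Lemma 2 shows that the keys agree everywhere. ∎

If $h$ is $e_0$ times a random phase, then $G_T$ consists of the constant vectors and $r=2$. This special case is [1, Theorem 4].

### D. Counting sparse plaintexts

For upper bounds, we choose supports $S_1,\dots,S_M\subseteq[n]$ and then take generic vectors $x_k\in\mathbb C^{S_k}$. The following argument is standard [4].

**Lemma 4.** *Let $Y$ be a semialgebraic set of dimension at most $d$, and let $f(y,x)$ be a real polynomial in $y$, $\operatorname{Re}x$ and $\operatorname{Im}x$. Suppose that for each $y\in Y$, there are more than $d$ indices $k$ for which $f(y,\cdot)$ is not identically zero on $\mathbb C^{S_k}$. Then for almost all $(x_k)\in E=\prod_k\mathbb C^{S_k}$, no $y\in Y$ satisfies $f(y,x_k)=0$ for all $k$. The same holds for complex polynomials and constructible sets of complex dimension at most $d$.*

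*Proof.* The fibre of the solution set over each $y$ has codimension greater than $d$ in $E$. So the solution set, and hence its projection to $E$, has dimension less than $\dim E$. ∎

Apply this to $f=\ell_1(x)\cdots\ell_r(x)$. Up to scaling, the forms with supports $I_1,\dots,I_r$ have $d(I)=\sum_i(|I_i|-1)$ complex parameters. So generic plaintexts cannot be covered by $r$ hyperplanes if
$$\#\{k:\ S_k\text{ meets each of }I_1,\dots,I_r\}>d(I)\quad\text{for all nonempty }I_1,\dots,I_r\subseteq[n].\tag{3}$$

An $(n,s,k)$-*covering* is a family of $s$-subsets of $[n]$, called blocks, such that every $k$-subset lies in a block. Let $C(n,s,k)$ be the least size of one. Splitting $[n]$ into groups of at most $\lfloor s/k\rfloor$ points and taking unions of $k$ groups shows
$$C(n,s,k)=O_k\big((n/s)^k\big)\qquad(k\le s\le n).\tag{4}$$

**Lemma 5.** *Let $r=r(\mathcal D)\le s\le n$. If $r=2$, then $M_{\mathcal D}(n,s)\le4s\,C(n,s,2)$. If $r\ge3$, then*
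$$M_{\mathcal D}(n,s)\le(s-r+1)\,C(n,s,r)+r^2s\,C(n,s,r-1).$$

*Proof.* Suppose every pair of coordinates lies in a block that carries at least $4s$ generic vectors. These vectors do phase retrieval on their block. They therefore determine all entries of $w^*w$, and the whole family does phase retrieval. This settles $r=2$.

For $r\ge3$, take a smallest $(n,s,r)$-covering $\mathcal B$ and use each block $s-r+1$ times as a support. Also take a smallest $(n,s,r-1)$-covering $\mathcal B'$ and use each block $r^2s$ times. The second part ensures phase retrieval. To verify (3), we make two observations.

(i) *If $I_1,\dots,I_r$ are pairwise disjoint, then $\mathcal B$ contributes at least $d(I)+1$ to the count.* Start with one point from each $I_i$. Repeatedly replace one point by a previously unused point of the same $I_i$. This produces $d(I)+1$ transversals, each containing a point absent from all earlier ones. A block containing $k$ of them has at least $r+k-1$ points, so $k\le s-r+1$. Every transversal lies in a block, so at least $(d(I)+1)/(s-r+1)$ blocks meet all the $I_i$.

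(ii) *If $|U|\le r-2$ and $U\cup\{a\}$ meets all the $I_i$ for every $a\in J$, then $\mathcal B'$ contributes at least $r^2|J|$.* Indeed, the blocks of $\mathcal B'$ that meet all the $I_i$ cover $J$, so there are at least $|J|/s$ of them.

Now let $I_1$ be a largest set, so that $d(I)<r|I_1|$. If two of $I_2,\dots,I_r$ intersect, then (ii) applies with $J=I_1$ and proves (3).

Otherwise, let $b=|I_1\cap(I_2\cup\dots\cup I_r)|$. Some $J=I_1\cap I_i$ with $i\ge2$ has at least $b/r$ points. Taking for $U$ one point from each remaining set, (ii) contributes at least $rb$. If $b=|I_1|$, this proves (3). If $b<|I_1|$, delete these $b$ points from $I_1$ and apply (i). The total is at least $rb+d(I)-b+1>d(I)$. ∎

For $r\le s\le n$ and $1\le\nu\le r$, put
$$L_\nu=\big(\nu(n-1)+1\big)\binom n{r-\nu}\Big/\binom s{r-\nu}.$$

**Theorem 6.** *Let $r=r(\mathcal D)\le n$ and $1\le s\le n$.*

*(a) If $s<r$, then $M_{\mathcal D}(n,s)=\infty$.*

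*(b) If $s\ge r$, then $M_{\mathcal D}(n,s)\ge\max_\nu L_\nu\ge n^r/s^{r-1}$, and $M_{\mathcal D}(n,s)=O_r(n^r/s^{r-1})$.*

*(c) For fixed $r\ge3$ and $n\to\infty$,*
$$M_{\mathcal D}(n,s)=(1+o(1))\max(4n,L_1,\dots,L_r),$$
*uniformly in $r\le s\le n$, in $m$, and in $\mathcal D$.*

*Proof.* (a) Any $r$ distinct coordinate hyperplanes cover all $s$-sparse vectors.

(b) Let $X$ determine the key, and fix $U\subseteq[n]$ of size $r-\nu$. The plaintexts whose supports do not contain $U$ lie in $r-\nu$ coordinate hyperplanes. Any $\nu(n-1)$ further vectors lie in $\nu$ hyperplanes. By Theorem 3, more than $\nu(n-1)$ supports contain $U$. Each support contains at most $\binom s{r-\nu}$ such sets, so $M\ge L_\nu$. Also, $L_1\ge n(n/s)^{r-1}$. The upper bound follows from Lemma 5 and (4).

(c) The lower bound follows from (b) and the bound $4n-O(\log n)$ for phase retrieval. By Theorem 3, $M_{\mathcal D}(n,s)$ depends only on $r$, $n$ and $s$. Passing to subsequences, it suffices to prove the upper bound when $s/n\to\alpha\in[0,1]$. Fix $0<\varepsilon\le1$.

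**The case $\alpha=0$.** Here
$$C(n,s,r)\le(1+o(1))\binom nr\Big/\binom sr.\tag{5}$$
For constant $s$, this is Rödl's theorem [9]. For $s\to\infty$, we include a short proof (compare [10], [11]).

Choose a prime $q=(1+\varepsilon+o(1))n/s$. Map the points of $[n]$ independently and uniformly into $r$-dimensional projective space over $\mathbb F_q$. The preimages of its $(1+o(1))q^r$ hyperplanes cover all $r$-sets. The size $B$ of a preimage is binomial with mean at most $n/q$. Chernoff's bound gives $\Pr(B\ge b)\le e^{-\gamma b}$ for $b\ge s$, where $\gamma=\gamma(\varepsilon)>0$. Thus $\mathbb E[B^r\mathbf 1_{B>s}]\to0$.

Replace each preimage with more than $s$ points by all its $r$-subsets, and pad every set to size $s$. The expected number of blocks is at most $(1+o(1))q^r$. Since $\varepsilon$ is arbitrary and $(n/s)^r\le\binom nr/\binom sr$, this proves (5).

We have $(s-r+1)\binom nr/\binom sr=\frac{n-r+1}{n}L_1$. So the first term in Lemma 5 is at most $(1+o(1))L_1$. By (4), the second is $O(s/n)L_1=o(L_1)$.

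**The case $\alpha>0$.** The maximum in (c) is $(\kappa+o(1))n$, where
$$\kappa=\max\big(4,\ \max_{1\le\nu\le r}\nu\alpha^{\nu-r}\big).$$
Choose a positive integer $N$ with $\delta:=r(1-\alpha^2)^N\le\varepsilon\alpha^r/4$. Draw $M=\lceil(1+\varepsilon)\kappa n\rceil$ independent uniform supports of size $s$.

Consider the properties of a support that depend on at most $rN$ coordinates. There are polynomially many. Up to a uniform $o(1)$, their probabilities are those of a set containing each coordinate independently with probability $\alpha$. All probabilities below refer to this independent model. By Hoeffding's inequality and a union bound, for large $n$ we can fix the supports so that the following holds.

> $(\ast)$ If $\beta\ge\alpha^r$, each such property of probability at least $\beta-\delta$ holds for at least $(1+\varepsilon/4)\beta\kappa n$ supports.

We first check (3). Suppose exactly $\nu$ of the sets $I_i$ have at least $N$ points. Then $d(I)\le\nu n+rN$. Select $N$ points from each large set and one point from each small set. A support meets all these selections with probability at least $\alpha^{r-\nu}-\delta$. The number $\kappa\alpha^{r-\nu}$ is positive and at least $\nu$, so $(\ast)$ gives (3) for large $n$.

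For phase retrieval, we apply Lemma 4 to $f(H,x)=x^*Hx$, where $H=w^*w-w'^*w'\ne0$. Call $\{i,j\}$ an *edge* if $H_{ij}\ne0$, allowing $i=j$. Then $f(H,\cdot)$ is nonzero on $\mathbb C^S$ whenever $S$ contains an edge. We split the matrices $H$ into three semialgebraic classes.

- *There are $N$ disjoint edges.* This class has dimension at most $4n$. A support contains one of these edges with probability at least $1-\delta$, and $\kappa\ge4$.

In the other two classes, the union $U$ of a maximal family of disjoint edges has fewer than $2N$ points and meets every edge.

- *Some coordinate has $N$ neighbours other than itself.* Since $H$ vanishes on $U^c\times U^c$, the forms $w$ and $w'$ agree up to a phase outside $U$. The class thus has dimension at most $2n+4N+1$. A support contains one of the $N$ edges with probability at least $\alpha-\delta$, and $\kappa\alpha\ge2\alpha^{3-r}\ge2$.

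- *No coordinate has $N$ such neighbours.* Then $H$ has at most $2N^2$ nonzero rows, so the class has bounded dimension. A support contains a given edge with probability at least $\alpha^2$.

In each class, $(\ast)$ supplies more supports than the dimension when $n$ is large. Generic plaintexts on these supports therefore satisfy both conditions of Theorem 3. Letting $\varepsilon\to0$ finishes the proof. ∎

For $s\ge r$, the theorem shows that inequivalent keys always differ on some $s$-sparse message. The lower bound in (b) therefore concerns differences that show up in messages Alice may actually send. The keys that witness it are special, however, as are those behind (1). For a Gaussian key and fixed nonzero plaintexts, almost surely no $w_j(x_k)$ vanishes, and the hyperplane obstruction does not arise.

## V. Examples and limits

### A. Shift-invariant filters

The *standard filter* has a uniformly random support of size $\sigma$, filled with i.i.d. standard complex Gaussians. It is the sparse Gaussian filter suggested in [1], with a uniform choice of support. Phases and shifts are symmetries of its law. The main step is to show that a marginal on three frequencies has no others.

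**Lemma 7.** *For the standard filter with $1\le\sigma\le m/4$ and every set $T$ of three frequencies, $G_T$ equals $\Gamma=\{c\,(v_t)_T:\ c\in\mathbb T,\ t\in\mathbb Z_m\}$.*

*Proof.* We restrict all vectors to $T$ and number their coordinates $1,2,3$. Clearly $\Gamma\subseteq G_T$. Suppose $\theta\in G_T\setminus\Gamma$, and put
$$P_t=v_tv_t^*,\qquad P_t'=(\theta\odot v_t)(\theta\odot v_t)^*.$$
Then $P_t\ne P_u'$ for all $t,u$.

*Step 1: a polytope of covariances.* Given the support $D$, the vector $Z_T$ is circular Gaussian with covariance $P_D=\sum_{t\in D}P_t$. Likewise, $\theta\odot Z_T$ has covariance $P_D'=\sum_{t\in D}P_t'$. The characteristic functions $e^{-\xi^*P\xi/4}$ of finitely many distinct covariances are linearly independent, as one sees on a line where the values $\xi^*P\xi$ differ. Hence
$$\mathcal K:=\{P_D:|D|=\sigma\}=\{P_D':|D|=\sigma\}.$$

Take an edge of $\operatorname{conv}\mathcal K$, exposed by a real linear functional $f$. The maximizing sets $D$ consist of all $t$ with $f(P_t)$ above a threshold, together with any subset of a fixed size of the indices tied at the threshold. This subset is nonempty and proper, since the maximizer is not unique. So the tied matrices $P_t$ lie on a line parallel to the edge. They have equal Frobenius norm, and therefore take exactly two values $P,R$.

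The points of $\mathcal K$ on the edge thus form an arithmetic progression with step $P-R$. The same reasoning applies to the primed family, so
$$P-R=P'-R'\ne0\quad\text{for some }P',R'\in\{P_t'\}.$$

*Step 2: the directions of the edges.* Let $p_1,p_2,p_3$ be the entries of $P$ at positions $(2,3),(3,1),(1,2)$. Define $q_i,p_i',q_i'$ in the same way from $R,P',R'$. Each of the four triples consists of unit scalars with product $1$, and determines its matrix. In particular, $p_i\ne q_i$ for at least two indices.

A nonzero number is a difference of two unit scalars in at most two ways. So if $p_i\ne q_i$, then $(p_i',q_i')$ is $(p_i,q_i)$ or $(-q_i,-p_i)$. Call $i$ *flipped* if $p_i\ne q_i$ and $(p_i',q_i')\ne(p_i,q_i)$. At a flipped index, $p_i/q_i\ne\pm1$ and $p_i'/q_i'=q_i/p_i$. At any other index, $p_i'/q_i'=p_i/q_i$.

With no flips, $p_i'=p_i$ for two indices, so $P'=P$. With a single flip at $i$, the products of the ratios give $(p_i/q_i)^2=1$. With three flips, $p_1'p_2'p_3'=-1$. All three cases are impossible, so exactly two indices are flipped.

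Let $k$ be the third index. The product condition gives $p_k'=q_k$, and since $k$ is not flipped, $p_k=q_k$. So entry $k$ is constant along the edge. Moreover, $P'$ arises from $R$ by changing the signs of row $k$ and column $k$. This means $\theta\in\epsilon_k\Gamma$, where $\epsilon_k$ has $-1$ in position $k$ and $1$ elsewhere.

If all three values of $k$ occurred among the edges, then $\epsilon_1\Gamma=\epsilon_2\Gamma$. This would give $\epsilon_3=-\epsilon_1\odot\epsilon_2\in\Gamma$, and so $\theta\in\Gamma$. Hence we can fix two of the three entries, written $a(\cdot)$ and $b(\cdot)$, such that along every edge at least one of them is constant.

*Step 3: a vertex of rank one.* The maps $t\mapsto a(P_t)$ and $t\mapsto b(P_t)$ are nontrivial characters of $\mathbb Z_m$, and together they determine $P_t$. Choose a real linear map $\lambda:\mathbb C\to\mathbb R$ that is injective on the $m$-th roots of unity. Let $P_{D_\pm}$ be vertices maximizing $\lambda(a)\pm\lambda(b)$. Along an edge leaving such a vertex, one summand is constant, so neither increases. Thus $D_\pm$ maximizes $\lambda(a)$ and $\pm\lambda(b)$ separately.

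Suppose $t\in D_+\cap D_-$. Then fewer than $\sigma$ indices have a larger value of $\lambda(b)$ than $t$, and fewer than $\sigma$ have a smaller one. So more than $m-2\sigma\ge m/2$ indices share a value of $b$, which is impossible for a nontrivial character.

Hence $D_+$ and $D_-$ are disjoint. Both maximize $\lambda(a)$, so exchanging elements between them shows that $a(P_t)$ is constant on $D_+$. Interchanging $a$ and $b$ while keeping $D_+$ shows the same for $b$. Therefore $P_{D_+}=\sigma P_t$ for some $t$. This rank-one matrix equals some $P_D'$, whose summands are positive semidefinite with unit diagonal. They must all equal $P_t$, a contradiction. ∎

**Theorem 8.** *(a) The standard filter with $1\le\sigma\le m/4$ has Helly number $3$. For $n\ge3$, no family of $2$-sparse plaintexts determines the key. For $3\le s\le n$, at least $n^2(n-1)/(s(s-1))$ plaintexts are needed, and uniformly in this range,*
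$$M_{\mathcal D}(n,s)=(1+o(1))\;n\,\max\Big(4,\ \frac{n(n-1)}{s(s-1)}\Big).$$

*(b) If $\mathcal D$ is shift-invariant and $h$ is almost surely $\sigma$-sparse with $2\sigma^2<m$, then $r(\mathcal D)\ge3$. The lower bounds in (a) hold for every such filter.*

*Proof.* (a) The vector $(1,\omega,1)$ on $\{0,1,2\}$ is a symmetry on each pair, as in Section IV-B. It is not in $\Gamma$, because $\omega^2\ne1$. By Lemma 7, it is a false symmetry.

Now let $|T|\ge4$, and let $\theta$ be a symmetry on every triple in $T$. Fix $j_0\in T$. For $j\in T\setminus\{j_0\}$, consider the residue class
$$\{t:\ \omega^{(j-j_0)t}=\theta_j/\theta_{j_0}\}.$$
By Lemma 7, any two of these classes intersect. By the Chinese remainder theorem for arbitrary moduli, they have a common element $t$. So $\theta$ is a multiple of $(v_t)_T$ and lies in $G_T$. Hence $r=3$.

The counts follow from Theorem 6, since $L_1=n^2(n-1)/(s(s-1))$, $L_2\le2n^2/s\le\max(4n,L_1)$ and $L_3<4n$.

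(b) Consider the chirp $\theta_j=\omega^{j^2}$. On a pair $\{i,j\}$ it equals $\omega^{-ij}v_{i+j}$, which is a symmetry. If $r(\mathcal D)=2$, then (2) gives $g*h\sim h$, where $\hat g=\theta$. The usual Gauss sum estimate yields
$$m^2|g(t)|^2=\sum_d\omega^{d^2-dt}\sum_j\omega^{2dj}\le2m.$$
Almost surely, $h$ and $g*h$ are both $\sigma$-sparse, so
$$\|h\|_2^2=\|g*h\|_2^2\le\sigma\|g\|_\infty^2\|h\|_1^2\le\frac{2\sigma^2}{m}\|h\|_2^2 .$$
This forces $h=0$ almost surely, a contradiction. Finally, Theorem 3 shows that $M_{\mathcal D}(n,s)$ is nondecreasing in $r(\mathcal D)$. ∎

The bound (1) stops improving on $4n$ near $s=\sqrt n/2$. For the standard filter, sparsity in fact raises Eve's worst-case cost all the way to $s\approx n/2$.

### B. How large can the exponent be?

To bound the Helly number of an arbitrary sparse filter, we show that a false symmetry on many frequencies needs many subspaces to support it.

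**Lemma 9.** *Let $\mu\ne\mu'$ be probability measures on $\mathbb C^k$ with the same marginal on every set of $k-1$ coordinates. If both are concentrated on a finite union of complex affine subspaces $V_i$, then $\sum_i2^{\dim V_i}\ge2^k$.*

*Proof.* We use induction on $k$. For $k=1$, the union contains at least two points, and the claim follows.

For $k\ge2$, let $\rho$ be the common law of the first coordinate. Let $\mu_a,\mu_a'$ be the conditional laws of the other coordinates, given that the first equals $a$. For $\rho$-almost every $a$, these laws are concentrated on the slices $V_i\cap\{z_1=a\}$ and have equal marginals on any $k-2$ coordinates.

Among these values of $a$, those with $\mu_a\ne\mu_a'$ have positive measure. There are at least two of them, because $\int(\mu_a-\mu_a')\,d\rho(a)=0$. Apply the induction hypothesis at two such values and add the inequalities. Each $V_i$ either meets at most one of the two slices, or meets both in dimension $\dim V_i-1$. In both cases it contributes at most $2^{\dim V_i}$. ∎

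**Theorem 10.** *Let $1\le\sigma\le m$.*

*(a) If $\sigma\ge3$, there is a phase-symmetric filter supported on $\{0,\dots,\sigma-1\}$ with Helly number exactly $\sigma$.*

*(b) If $h$ is almost surely $\sigma$-sparse, then $r(\mathcal D)\le\sigma+1+\log_2\binom m\sigma$. If $m$ is prime, then also $r(\mathcal D)\le2\sigma+1$.*

*(c) If $m$ has $k\ge3$ distinct prime factors, there is a $1$-sparse phase-symmetric filter with $r(\mathcal D)\ge k$. So for general $m$, no bound in terms of $\sigma$ alone is possible.*

*Proof.* (a) By the Vandermonde determinant, any $\sigma$ Fourier coefficients of a filter on $\{0,\dots,\sigma-1\}$ can be prescribed freely, and they determine the filter. Prescribe $(Z_0,\dots,Z_{\sigma-1})$ to be Haar distributed on the group
$$\{z\in\mathbb T^\sigma:\ z_1z_2\cdots z_{\sigma-1}=z_0^{\sigma-1}\}.$$
The group contains the constant vectors, so the filter is phase-symmetric. Its projection to any $\sigma-1$ coordinates is onto, so all proper marginals are uniform on a torus. The multiplier $(1,\dots,1,-1)$ preserves these marginals but moves the group to a disjoint coset. It is a false symmetry, and $r\ge\sigma$.

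Conversely, let $|T|>\sigma$, and let $\theta$ be a symmetry on all proper subsets of $T$. The bounded vectors $Z_T$ and $\theta\odot Z_T$ have the same second moment matrix, so both lie almost surely in its range. This range consists of restricted spectra of filters on $\{0,\dots,\sigma-1\}$. Both vectors are thus the same linear function of any $\sigma$ fixed coordinates. Their laws agree on those coordinates, so $\theta\in G_T$.

(b) Let $\theta$ be a false symmetry on $T$, and put $Z'=\theta\odot Z_T$. The laws of $Z_T$ and $Z'$ are concentrated on a union of $2\binom m\sigma$ subspaces of dimension at most $\sigma$. Lemma 9 gives $2^{|T|}\le2^{\sigma+1}\binom m\sigma$.

Now let $m$ be prime, and suppose $|T|\ge2\sigma+2$. Choose $B\subset T$ of size $2\sigma$. By Chebotarëv's theorem, every square submatrix of a Fourier matrix of prime order is invertible [12]. So $Z_B$ determines the $\sigma$-sparse filter, and $Z_j=f_j(Z_B)$ for Borel functions $f_j$. Each $B\cup\{j\}$ is a proper subset of $T$, so also $Z_j'=f_j(Z_B')$ almost surely. As $Z_B'\sim Z_B$, we get $Z'\sim Z_T$, a contradiction.

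(c) Write $m=q_1\cdots q_k$ with pairwise coprime prime powers $q_i$. Let $h=ce_\tau$, where $c$ is uniform on $\mathbb T$ and, independently,
$$\Pr(\tau=t)=\frac{1+\cos(2\pi t/m)}{m}.$$
Take $T=\{m/q_1,\dots,m/q_k\}$ and $\theta=(v_1)_T$. Multiplying by $\theta$ replaces $\tau$ with $\tau+1$.

If frequency $m/q_i$ is omitted, the remaining coordinates depend only on $c$ and on $\tau$ modulo $m/q_i$. This residue is uniform, because the cosine sums to zero over each residue class. So $\theta$ is a symmetry on all proper subsets of $T$.

On the other hand, $Z_{m/q_i}/Z_{m/q_j}$ determines $\tau$ modulo $q_iq_j$ for $i\ne j$. Hence $Z_T$ determines $\tau$. Since $\tau+1\not\sim\tau$, the vector $\theta$ is a false symmetry. ∎

Combining (a) with Theorem 6, a filter with $\sigma\ge3$ taps can force $n^\sigma/s^{\sigma-1}$ plaintexts for $\sigma\le s\le n$. For $\sigma=s$, it forces
$$M_{\mathcal D}(n,s)\ \ge\ \frac ns\binom n{s-1}\ \ge\ \binom ns .$$
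This is superpolynomial in $n$ when $s\to\infty$ and $s\le n/2$. The filter is still covered by Theorem 1 once $m\ge Ks^2\,\mathrm{polylog}(n,m)$.

## VI. Conclusion

For phase-symmetric filters, the number of $s$-sparse plaintexts that determine every BCS key up to equivalence is governed by the Helly number $r$ of the filter. For fixed $r\le s$, it has order $n^r/s^{r-1}$. Phase retrieval accounts only for the exponent $2$. The standard filter with $\sigma\le m/4$ has exponent $3$, and the largest exponent available with $\sigma$ taps is $\Theta(\sigma)$ for prime $m$ and $O(\sigma\log m)$ in general.

We have not found the exact largest exponent. For prime $m$, it lies between $\sigma$ and $2\sigma+1$. Our bounds also do not address adaptive attackers, randomly drawn keys, or attackers who read messages without determining the key.
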